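# When Model Averaging Climbs: The Exact Convergence Condition for Communication Schedules in Local-Update SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-update SGD saves communication by averaging the workers' models only periodically, and it is natural to lengthen the period as the learning rate decays. This work determines how fast the period may grow on non-convex objectives. Let $\eta_r$ and $\tau_r$ be the learning rate and period of round $r$, and let $\lambda$ bound the negative curvature. Among schedules that satisfy the usual step-size conditions and in which no round dominates, almost sure convergence holds on every instance *if and only if* $\sum_r \eta_r(e^{2\lambda\eta_r\tau_r}-1)<\infty$. When the series diverges, *averaging can drive the loss to infinity*, although all workers have the same data and each would converge alone. If $\eta_r\tau_r$ grows polynomially, this happens even with additive Gaussian noise. In particular, the three summability conditions of Wang & Joshi (2018) do not by themselves guarantee convergence.

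## 1 Introduction

Distributed stochastic gradient descent (SGD) is often limited by the time that workers spend communicating. In periodic-averaging SGD (PASGD), also called local SGD, each of $m$ workers takes $\tau$ steps on its own and the resulting models are then averaged (Stich, 2019; Wang & Joshi, 2021). A longer period spreads the cost of communication over more steps, but lets the models move further apart.

**Varying the Communication Period.** Wang & Joshi (2018) proposed adapting the period during training. Their Theorem 3 asserts that a weighted average of the squared gradient norms vanishes whenever

$$\sum_r\eta_r\tau_r=\infty,\qquad \sum_r\eta_r^2\tau_r<\infty,\qquad \sum_r\eta_r^3\tau_r^2<\infty. \tag{1}$$

The first two conditions are the classical ones for SGD, and the third accounts for local updates. Their error-runtime analysis also suggests the coupling $\tau\propto\eta^{-3/2}$. They report that it made the training loss diverge, and use $\tau\propto\eta^{-1/2}$ instead. Growing periods have since been analyzed under the Polyak–Łojasiewicz condition (Haddadpour et al., 2019), under strong convexity (Spiridonoff et al., 2021), and near a manifold of minimizers (Gu et al., 2024).

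**Long Rounds on Non-Convex Objectives.** Conditions (1) allow $\eta_r\tau_r\to\infty$. However, the proof of that theorem uses an additional inequality that keeps $\eta_r\tau_r$ bounded. Later non-convex rates are also obtained with $\eta\tau$ at most of order $1/L$, where $L$ is the smoothness constant (Koloskova et al., 2020; Qin et al., 2022a), or of order $1/\lambda$ (Luo et al., 2025). See Fradin et al. (2025) for a recent comparison.

Beyond this range, it is known that a single average of non-convex runs can be poor (Zhang et al., 2016; Frankle et al., 2020). Long rounds can also prevent convergence when workers have different objectives (Qin et al., 2022b). These results leave open the following question: *with identical workers and a learning rate under which SGD converges, exactly which communication schedules preserve convergence?*

**Main Contributions.**

1. We show that the third series in (1) should be replaced by $\sum_r\eta_r(e^{2\lambda\eta_r\tau_r}-1)$. Its convergence is sufficient and, unless single rounds dominate the schedule, necessary. To our knowledge, this is the first exact condition of its kind for PASGD.
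2. We show that when the condition fails, the loss can tend to infinity on a coercive objective in three dimensions.
3. We locate the threshold for the weaker, averaged criterion of Wang & Joshi at $\tau\approx\log(1/\eta)/(2\lambda\eta)$, including the constant.
4. We give one objective on $\mathbb R^9$ and one schedule satisfying (1) for which PASGD with Gaussian noise diverges with positive probability, from every initial point and for every $m\ge2$.

## 2 Problem Framework

**Objective and Noise.** We minimize an $L$-smooth function $F$ that is bounded below and for which $F+\frac\lambda2\|\cdot\|^2$ is convex, where $0<\lambda\le L$. The choice $\lambda=L$ covers all $L$-smooth functions. Every worker samples from the same unbiased gradient oracle, whose variance at $x$ is at most $\beta\|\nabla F(x)\|^2+\sigma^2$ (Appendix A).

**Periodic-Averaging SGD.** In round $r\ge0$, all $m\ge2$ workers start from $x_r$ and take $\tau_r$ steps

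$$x^{(i)}_{r,k+1}=x^{(i)}_{r,k}-\eta_r\big(\nabla F(x^{(i)}_{r,k})+\xi^{(i)}_{r,k}\big).$$

We write $\bar x_{r,k}$ for the mean of the local models, and set $x_{r+1}=\bar x_{r,\tau_r}$.

**Schedules.** The sequence $(\eta_r,\tau_r)$ is deterministic. Define

$$h_r=\eta_r\tau_r,\qquad T_R=\sum_{r<R}h_r,\qquad q_r=\eta_r\big(e^{2\lambda h_r}-1\big).$$

A schedule is *admissible* if $0<\eta_r\le1/L$ and the first two conditions in (1) hold.

**Convergence Criteria.** We say that PASGD *converges* if, almost surely, $F(\bar x_{r,k})$ has a finite limit and $\nabla F(\bar x_{r,k})\to0$. We also consider the criterion $\mathcal G_R\to0$ of Wang & Joshi, where

$$\mathcal G_R=\frac1{T_R}\sum_{r<R}\eta_r\sum_{k<\tau_r}\mathbb E\|\nabla F(\bar x_{r,k})\|^2 .$$

## 3 Analyzing Arbitrarily Long Communication Periods

### 3.1 Error Analysis

We begin with a bound that remains valid for long rounds.

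**Theorem 1 (Error bound for arbitrary periods).** *Suppose that $\eta_r\le 1/L$ and $\beta L(\eta_r+Lq_r/\lambda)\le1/12$ for all $r$. Let $S_r=\sum_{k<\tau_r}\sum_{j<k}(1+\eta_r\lambda)^{2j}$. Then*

$$T_R\,\mathcal G_R\le4\big[F(x_0)-\inf F\big]+\frac{2L\sigma^2}{m}\sum_{r<R}\eta_r^2\tau_r+3L^2\sigma^2\sum_{r<R}\eta_r^3S_r. \tag{2}$$

*Moreover, $\eta_r^3S_r\le q_r/(4\lambda^2)$.*

The proof is in Appendix B. It combines the standard descent argument (Wang & Joshi, 2021) with the expansion bound for gradient steps used in stability theory (Hardt et al., 2016).

If $\beta=0$, the periods are unrestricted. When $\lambda h_r\le1$ we have $S_r\le e^2\tau_r(\tau_r-1)/2$, which recovers the third series in (1). For longer rounds, $S_r$ grows exponentially.

### 3.2 How Averaging Raises the Loss

One might expect the exponential to be an artifact of the proof. Workers separate by moving downhill, and on an objective that is bounded below they have only a finite descent available.

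However, averaging can restore the height that they lose. Imagine a narrow L-shaped corridor that leads down from a saddle point. If one worker stays near the saddle while another reaches the far end, their average lies outside the corridor, where the loss may be higher than at the saddle. If that region drains into a second, higher saddle, the process can repeat. The mechanism resembles a Brownian ratchet (Reimann, 2002), with averaging as the source of energy.

During one round, a saddle amplifies noise to a squared distance proportional to $q_r$. The height gained by averaging is proportional to this squared distance. The next section shows that the gains can be made to accumulate.

## 4 Convergence and Divergence of Communication Schedules

### 4.1 The Exact Condition

**Theorem 2 (Necessary and sufficient condition).** *Fix $m\ge2$, $\sigma>0$ and an admissible schedule.*

1. *If $\sum_rq_r<\infty$, then PASGD converges on every instance.*
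2. *If $\sum_rq_r=\infty$ and $h_r=o(T_r)$, then there is an instance on $\mathbb R^3$, with $F$ coercive and $\lambda$-smooth and with $\beta=0$, such that with probability at least $0.99$,*
$$F(x_r)\to\infty\qquad\text{and}\qquad\limsup_r\|\nabla F(x_r)\|=\infty .$$

The assumption $h_r=o(T_r)$ says that each round is short compared with the training that precedes it. Part 1 with all periods equal to one shows that fully synchronous SGD, with the same per-step learning rates, converges on the instance of part 2.

The averaged criterion can overlook occasional bad rounds, so it has a different threshold.

**Theorem 3 (Threshold for the averaged gradient norm).** *Fix $m\ge2$, $\sigma>0$, $\beta=0$ and an admissible schedule.*

1. *If $q_r/h_r\to0$, then $\mathcal G_R\to0$ on every instance.*
2. *Suppose that $\liminf_r q_r/h_r>0$ and that, for some constant $C_0$, we have $h_r\le C_0h_{r'}$ whenever $r\le2r'$. Then $\liminf_R\mathcal G_R>0$ on the instance of Theorem 2.*

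Both theorems are proved in Appendices B–D. To illustrate them, take $\eta_r\asymp r^{-a}$ with $a>1$ and, for large $r$,

$$\tau_r=\left\lceil \frac{c\,\log(1/\eta_r)}{2\lambda\eta_r}\right\rceil .$$

Every $c>0$ satisfies (1). Since $q_r\asymp\eta_r^{1-c}$, there are three regimes when $\beta=0$.

| Range of $c$ | Loss | $\mathcal G_R$ |
|---|---|---|
| $c<1-1/a$ | always converges | always vanishes |
| $1-1/a\le c\le1$ | can tend to infinity | always vanishes |
| $c>1$ | can tend to infinity | can stay bounded away from zero |

### 4.2 Divergence with Gaussian Noise

The instance of Theorem 2 uses noise that depends on the current point and is occasionally large. When $h_r$ grows polynomially, neither feature is needed, and one objective serves for many schedules.

**Theorem 4 (Divergence under additive Gaussian noise).** *For every $\varepsilon>0$ there is a coercive $\lambda$-smooth function $F$ on $\mathbb R^d$, with $d=3+\lfloor6/\varepsilon\rfloor$, that has the following property. Let $m\ge2$, and let the noise vectors be i.i.d. $\mathcal N(0,\sigma^2I/d)$ with $\sigma>0$. Take any admissible schedule such that, for some $A$ and all large $r$, $h_r\ge r^\varepsilon$ and $\eta_r\ge r^{-A}$. Then, from every initial point, $\liminf_R\mathcal G_R>0$, and with positive probability*

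$$F(x_r)\to\infty\qquad\text{and}\qquad\liminf_r\|\nabla F(x_r)\|>0 .$$

*This probability exceeds $0.99$ if the schedule is started at a sufficiently late round from a suitable open set.*

The proof is in Appendix E.

**Remark 1 (The conditions of Wang and Joshi).** Take $L=1$, $\eta_r=(r+1)^{-4}$ and $\tau_r=(r+1)^5$. The terms of the three series in (1) are $r+1$, $(r+1)^{-3}$ and $(r+1)^{-2}$, so (1) holds. Theorem 4 with $\varepsilon=1$ nevertheless gives divergence on $\mathbb R^9$. The step-size inequality in their proof therefore cannot be omitted from the statement. With it, $h_r$ is bounded and the third condition follows from the second. Their conclusions for bounded or decreasing periods are unaffected.

### 4.3 Coupling the Period to the Learning Rate

Consider an admissible schedule with $\eta_r\asymp r^{-a}$ and $\tau_r\asymp\eta_r^{-\kappa}$. If $\kappa\le1$, then $h_r$ is bounded, so $q_r=O(\eta_r^2\tau_r)$ and PASGD converges, whatever the constant of proportionality. If $\kappa>1$, Theorem 4 applies.

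Thus the coupling is safe exactly when $\kappa\le1$. This separates the two rules of Wang & Joshi in the same way as their experiments did, although we do not claim that the same mechanism operated there.

## 5 Concluding Remarks

The series $\sum_r\eta_r(e^{2\lambda\eta_r\tau_r}-1)$ decides whether a communication schedule is safe on non-convex objectives. It depends on the negative curvature and not on the number of workers. When it diverges, repeated averaging can raise the loss without limit.

These are worst-case results, and particular objectives may tolerate much longer rounds. We have not determined the exact condition for additive Gaussian noise in a fixed dimension. There, our results leave a gap between logarithmic and polynomial growth of $\eta_r\tau_r$.

## A Assumptions for Convergence Analysis

**Assumption 1 (Objective).** $F$ is bounded below, $\nabla F$ is $L$-Lipschitz, and $F+\frac\lambda2\|\cdot\|^2$ is convex.

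**Assumption 2 (Oracle).** Given the past, the workers' noise vectors are independent, and the law of each depends only on the queried point $x$. This law has mean zero and second moment at most $\beta\|\nabla F(x)\|^2+\sigma^2$.

We use two standard facts.

- *Robbins & Siegmund (1971).* If $Z_t,Y_t\ge0$ are adapted, $\mathbb E_tZ_{t+1}\le Z_t+Y_t$ and $\sum_t Y_t<\infty$ almost surely, then $Z_t$ converges almost surely.
- *Lévy's Borel–Cantelli lemma.* Almost surely, a sequence of adapted events occurs infinitely often exactly when the sum of their conditional probabilities diverges.

## B Proof of Theorem 1 and of the Convergence Statements

### B.1 Proof of Theorem 1

Fix a round and drop its index. Define

$$g_k=\mathbb E\|\nabla F(\bar x_k)\|^2,\qquad V_k=\frac1m\sum_i\mathbb E\|x_k^{(i)}-\bar x_k\|^2,\qquad \nu_k=\frac1m\sum_i\mathbb E\|\xi_k^{(i)}\|^2 .$$

The assumptions give $\nu_k\le\sigma^2+2\beta(g_k+L^2V_k)$.

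The map $x\mapsto x-\eta\nabla F(x)$ is the gradient of a convex, $(1+\eta\lambda)$-smooth function, so it is $(1+\eta\lambda)$-Lipschitz. Put $\gamma=(1+\eta\lambda)^2$. Since $V_k=\frac1{2m^2}\sum_{i,i'}\mathbb E\|x_k^{(i)}-x_k^{(i')}\|^2$, we obtain

$$V_0=0,\qquad V_{k+1}\le\gamma V_k+\eta^2\nu_k .$$

From $\gamma-1\ge2\eta\lambda$ we get $\eta^2\sum_{j<\tau}\gamma^j\le q/(2\lambda)$ and $\eta^3S\le q/(4\lambda^2)$.

Let $G=\sum_{k<\tau}g_k$ and $V=L^2\sum_{k<\tau}V_k$. Unrolling the recursion and using the hypothesis on $\beta$ gives $V\le\eta^2L^2\sigma^2S+(G+V)/6$. Hence

$$V\le\tfrac65\eta^2L^2\sigma^2S+\tfrac15G. \tag{3}$$

Let $d_k$ be the mean of the true local gradients. By smoothness,

$$\mathbb EF(\bar x_{k+1})-\mathbb EF(\bar x_k)\le-\eta\,\mathbb E\langle\nabla F(\bar x_k),d_k\rangle+\frac{L\eta^2}2\Big(\mathbb E\|d_k\|^2+\frac{\nu_k}m\Big)\le-\frac\eta2g_k+\frac\eta2L^2V_k+\frac{L\eta^2\nu_k}{2m}. \tag{4}$$

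The second inequality uses $\eta L\le1$ and $\mathbb E\|d_k-\nabla F(\bar x_k)\|^2\le L^2V_k$. Sum over $k$, and apply $\beta\eta L\le1/12$ and then (3):

$$2\,\mathbb E[F(x_{r+1})-F(x_r)]\le-\tfrac56\eta G+\tfrac76\eta V+\frac{L\sigma^2\eta^2\tau}m\le-\tfrac35\eta G+\tfrac75L^2\sigma^2\eta^3S+\frac{L\sigma^2\eta^2\tau}m .$$

Summing over rounds proves (2). ∎

### B.2 Proof of Theorem 2(1) and Theorem 3(1)

If $q_r/h_r\to0$, then $\sum_{r<R}q_r=o(T_R)$, so Theorem 3(1) follows from (2).

Now assume $\sum_r q_r<\infty$. The hypothesis of Theorem 1 holds from some round on, and all iterates have finite second moments. Index the steps consecutively by $t$, and write $\eta_t$ for the learning rate of step $t$. Applying (2) and (3) from that round gives $\sum_t\eta_t(g_t+L^2V_t)<\infty$, and therefore $\sum_t\eta_t^2\nu_t<\infty$.

The conditional form of (4) and the Robbins–Siegmund theorem show that $F(\bar x_t)$ converges. Moreover, almost surely, the martingale $\sum_t\eta_t\bar\xi_t$ converges and

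$$\sum_t\eta_t\big(\|\nabla F(\bar x_t)\|^2+\|d_t\|^2\big)<\infty .$$

Take a window of steps that starts at $t$ and whose learning rates sum to a number in $[1/L,2/L]$. By Cauchy–Schwarz, the largest displacement of $\bar x$ within the window tends to zero as $t\to\infty$. The smallest gradient norm in the window also tends to zero. Since $\nabla F$ is Lipschitz, $\nabla F(\bar x_t)\to0$. ∎

## C A Landscape on Which Averaging Climbs

From now on we take $\lambda=1$ and $\eta_r\le1$. For general $\lambda$, build the instance for the rates $\lambda\eta_r$ and variance $\sigma^2/\lambda^2$, and multiply the objective and the noise by $\lambda$. We say that $k$ steps with learning rate $\eta$ take *time* $k\eta$.

### C.1 Construction

Fix $\theta\in(0,1/4]$. In this appendix, implied constants depend only on $\theta$, and $\delta\in(0,\theta)$ is sufficiently small in terms of $\theta$.

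The variables are $u\in\mathbb R$ and $y$. The landscape consists of levels $j\ge0$, each with a scale $s_j$, a corridor length $D_j$ and a coordinate $\rho_j\ge0$. There are two versions.

| | Version I (Theorems 2, 3) | Version II (Theorem 4) |
|---|---|---|
| $y$ | in $\mathbb R$ | in $\mathbb R^n$ |
| $s_j$ | $2^j$ | $20(1+j/j_0)^{\varepsilon/3}$ |
| $D_j$ | $20$ | $s_j$ |
| $\rho_j$ | $\max\{(-1)^jy,0\}/s_j$ | $\lVert y\rVert/s_j$ |
| $B'(t)$, with $B(0)=0$ | $t$ | $t$ clipped to $[-1,1]$ |

Here $j_0$ is large enough that $s_{j+1}\le2s_j$. Set

$$u_0=0,\quad u_{j+1}=u_j+5D_js_j,\quad v_j=\frac{u-u_j}{s_j},\quad H_j=6s_j^2,\quad B_j(t)=\frac{B(s_jt)}{s_j^2}.$$

In both versions, $B_j$ is even, convex and 1-smooth, and $\min\{t,1/D_j\}\le B_j'(t)\le t$ for $t\ge0$. Also, $B_j$ and $B_j'$ are $O(1)$ on $[0,6D_j]$. We write $(v,\rho,D)$ when the level is clear.

**Staircase.** Let $U_j(u)=H_j+B(u-u_j)$. Let $\zeta$ increase smoothly from $0$ at $\theta/2$ to $1$ at $\theta$, and be constant elsewhere. Put $U=U_0$ for $u\le0$, and

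$$U=(1-\zeta(v_j))U_j+\zeta(v_j)U_{j+1}\quad\text{on }[u_j,u_{j+1}].$$

Then $U''=O(1)$ almost everywhere.

**Corridor.** Let $\psi$ increase smoothly from $0$ at $-2$ to $1$ at $-1$, and be constant elsewhere. Define $\varphi_j$ by $\varphi_j(0)=0$ and $\varphi_j'(\rho)=-\min\{\rho,\ \delta/D,\ \delta(D-\rho)\}$. Set

$$P_j(v,\rho)=\delta B_j(v)+\varphi_j(\rho)-\delta\,\psi(\rho-D)\big(4-(1-v)^2\big).$$

The corridor and its far end are

$$\Gamma_j=\big([-\tfrac\theta2,\tfrac\theta2]\times[0,D+1]\big)\cup\big([-\tfrac\theta2,1]\times[D-2,D+1]\big),\qquad W_j=[\tfrac12,1]\times[D-1,D+1].$$

**Gluing.** Let $\alpha:\mathbb R\to[0,1]$ be smooth, supported in $[-\theta,\theta]$, equal to $1$ on $[-2\theta/3,2\theta/3]$, and nondecreasing on the negative axis. Fix a smooth $\chi:\mathbb R^2\to[0,1]$, the same for all levels, such that:

- $\chi(v,\rho-D)=1$ on $\Gamma_j$;
- $\chi(v,t)=\alpha(v)$ for $t\le-3$;
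- $\chi(v,t)=0$ unless $-\theta<v<2$ and $t<2$.

Define

$$F=\delta U(u)+\delta B(\|y\|)+\sum_js_j^2\,\chi(v_j,\rho_j-D_j)\Big[P_j(v_j,\rho_j)-\delta\frac{U(u)-H_j}{s_j^2}-\delta B_j(\rho_j)\Big].$$

The strips $-\theta<v_j<2$ are disjoint, so at most one summand is nonzero at any point. A gradient step on $F$ is a gradient step on $F/s_j^2$ in the coordinates $(v_j,\rho_j)$, with the same learning rate.

The following formulas give both $F$ and its gradient. In Version I, (5) and (7) refer to the side $\rho_j>0$.

- On the corridor $\Gamma_j$,
$$F=\delta H_j+s_j^2P_j. \tag{5}$$
- On the slope $\{v_j\ge\theta,\ v_{j+1}\le-\theta,\ \rho_j\le D_j-3\}$,
$$F=\delta H_{j+1}+\delta B(u-u_{j+1})+\delta B(\|y\|). \tag{6}$$
In Version I, this extends to $v_{j+1}\le0$ when $\rho_{j+1}=0$.
- In strip $j$, for $\rho\le D-3$,
$$F/s_j^2=\alpha(v)\varphi_j(\rho)+(1-\alpha(v))\,\delta B_j(\rho)+f_j(v), \tag{7}$$
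where $f_j',f_j''=O(\delta)$, and $f_j=\delta U/s_j^2$ for $v\le\theta/2$.

### C.2 Properties

**Lemma 1.** *$F$ is nonnegative, coercive and 1-smooth.*

*Proof.* Since $P_j\ge-5\delta$, in strip $j$ we have $F\ge\delta(H_j-5s_j^2)=\delta s_j^2$, which tends to infinity with $j$. Outside the strips, $F$ equals the nonnegative coercive function $\delta U+\delta B(\|y\|)$. Each summand is bounded, so the first two claims follow.

The gradient is locally Lipschitz, because the $\rho$-derivative of each summand vanishes at $\rho=0$. It therefore suffices to bound the Hessian almost everywhere. The Hessian is $O(\delta)$ except in the part of a strip where $0<\rho<1$, and there (7) applies.

As a function of $y/s_j$, the term $\varphi_j(\rho)$ has Hessian between $-I$ and $0$. Also $|\varphi_j'-\delta B_j'|\le2\delta$. Thus the Hessian of $F$ is at most $O(\delta)I$, and its quadratic form in a direction $(a,b)$ is at least

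$$-C\delta a^2-4\delta|\alpha'|\,|a|\,\|b\|-\alpha\|b\|^2 .$$

Since $1-\alpha$ is nonnegative with bounded second derivative, $(\alpha')^2\le C(1-\alpha)$. The middle term is therefore at least $-(1-\alpha)\|b\|^2-C'\delta^2a^2$. For small $\delta$, the form is at least $-(a^2+\|b\|^2)$. ∎

In strip $j$, for $\rho\le D+2$, the gradient of $F/s_j^2$ in the coordinates $(v,\rho)$ is $O(\delta)$. We take $\delta$ small enough that its norm is at most $\theta/8$.

**Lemma 2.** *Consider steps $(v,\rho)\leftarrow(v,\rho)-\eta\nabla P_j+\eta e$ that keep $\rho\ge0$, where $\eta\le1$ and the errors satisfy $\|e\|\le\delta\theta/(4D)$. A path that starts in $\Gamma_j$ stays there. Once $\rho\ge\delta/(2D)$, the path lies in $W_j$ at every step that is at least time $5D^2/\delta$ later.*

*Proof.* Each step has length at most $\theta/4$. Apart from the error, the velocities are

$$\dot v=-\delta B_j'(v)+2\delta\psi(\rho-D)(1-v),\qquad \dot\rho=-\varphi_j'(\rho)+\delta\psi'(\rho-D)\big(4-(1-v)^2\big).$$

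Including the error, $\dot\rho\ge\delta/(4D)$ on $[\delta/(2D),D-\frac12]$, and $\dot\rho<0$ on $[D+\frac12,D+1]$. So $\rho$ never exceeds $D+1$, and never falls back below $D-2$ or $D-1$ after reaching that value.

When $|v|\ge\theta/4$, the restoring term $-\delta B_j'(v)$ dominates the error. Consequently $v$ stays in $[-\theta/2,1]$, and it stays at most $\theta/2$ as long as $\rho\le D-2$. This proves invariance.

From $\delta/(2D)$, the coordinate $\rho$ reaches $D-1$ within time $4D^2/\delta+1$. After that $\psi=1$, and $\dot v\ge\delta/8$, including the error, whenever $v\le0.6$. Hence $v$ reaches $1/2$ within a further time $5/\delta+1$ and stays at least $1/2$. ∎

## D Proof of the Divergence Statements in Theorems 2 and 3

### D.1 The Instance

Use Version I with $\theta=1/(3m)$. Add a third coordinate $z$ with objective term $z^2/4$ and no noise, and start at $(u,y,z)=(0,0,1)$. The coordinate $z$ is common to all workers, deterministic and strictly decreasing. It therefore identifies the step number, so a noise law that depends on the step number is permitted by Assumption 2. Constants below may depend on $m$, $\sigma$ and the schedule, but not on $j$, $r$ or $R$.

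Put $w_j=(-1)^jy/s_j$. A point *rests at level $j$* if $w_j\in[-8,0]$ and $u\in[u_{j-1}+\theta s_{j-1},u_j]$, where for $j=0$ we require $u=0$. At such a point, $F\ge\delta H_j$. By (6), or directly for $j=0$, a noiseless step multiplies $(v_j,w_j)$ by $1-\delta\eta$.

Define

$$t_*=\frac{2000}\delta,\qquad b_r=e^{t_*+3}(1+\eta_r)^{-\tau_r},\qquad \ell_r=\lceil1/\eta_r\rceil .$$

Call round $r$ *long* if $b_r\le\delta$. In that case $h_r\ge t_*+3$. Since $\eta_r^2\tau_r$ is bounded, we have $e^{-h_r}\le b_r\le Ce^{-h_r}$. Rounds that are not long have bounded $h_r$, and so $q_r=O(\eta_r^2\tau_r)$. Hence $\sum_r q_r$ still diverges when restricted to long rounds.

Let $\pi_j=1/(800m(j+1)^2)$ and

$$p_{j,r}=\min\Big\{\pi_j,\ \frac{\sigma^2\eta_r}{4b_r^2s_j^2}\Big\}\ge c\min\{\pi_j,\ 4^{-j}q_r\}. \tag{8}$$

The noise is zero except during the first $\ell_r$ steps of a long round, at points in one of the boxes

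$$Q_{j,r}=\{-\theta/2\le v_j\le0,\ -b_r\le w_j\le0\}.$$

There its $y$-component equals $\pm2b_rs_j/\eta_r$, each sign with probability $\eta_rp_{j,r}/2$, and is zero otherwise. The noise has mean zero and variance at most $\sigma^2$. We call a nonzero value a *kick*. It changes $w_j$ by $\pm2b_r$.

### D.2 One Round

Suppose a round starts at rest at level $j$. Workers that have not been kicked follow a common path, which stays in $Q_{j,r}$ once it enters.

A kick that decreases $w_j$ leaves it in $[-3b_r,-2b_r]$. During the first $\ell_r$ steps, $|w_j|$ retains at least a fraction $1-2\delta>1/2$ of its size. This worker is therefore not kicked again, and it remains at rest.

A kick that increases $w_j$ puts the worker in $\Gamma_j$ with $\rho\in[b_r,2b_r]$, and it receives no further noise in this round. While $\rho<\delta/40$, each step multiplies $\rho$ by $1+\eta_r$. Since

$$b_r(1+\eta_r)^{\tau_r-\ell_r-\lceil t_*/\eta_r\rceil}\ge1,$$

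it reaches $\delta/40$ with time at least $t_*$ remaining. By Lemma 2, this worker ends the round in $W_j$.

A round with a kick thus has three possible outcomes.

- **Miss.** There is exactly one kick, and it decreases $w_j$. The average rests at level $j$.
- **Success.** There is exactly one kick, and it increases $w_j$. The other workers end in $Q_{j,r}$. The average has $v_j\in[\frac1{2m}-\frac\theta2,1]=[\theta,1]$ and $0<w_j\le21/2$, so it rests at level $j+1$. Its gradient has norm at least $99\delta s_j$.
- **Accident.** Two or more workers are kicked.

The workers are kicked independently, with a common probability $P\le2\pi_j$. If the round is long and starts in $Q_{j,r}$, then $P\ge1-e^{-p_{j,r}}\ge p_{j,r}/2$. A success and a miss each have probability $\frac m2P(1-P)^{m-1}\ge mP/4$. An accident has probability at most $(mP)^2/2$, which is at most $4m\pi_j$ times that of a success.

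### D.3 Proof of Theorem 2(2)

Before the first accident, at most one success occurs at each level. Summing the last comparison over rounds and levels gives

$$\mathbb P(\text{some accident})\le\sum_j4m\pi_j<0.01 .$$

Work on the event that no accident occurs, and suppose there are only finitely many kicks. Then the model eventually rests at a fixed level $j$, with $\|(v_j,w_j)\|=O(e^{-\delta T_r})$. Since $b_r\ge e^{-h_r}$ and $h_r=o(T_r)$, every sufficiently late long round starts in $Q_{j,r}$. By (8), the conditional probabilities of a kick have infinite sum. Lévy's lemma shows that this case has probability zero.

So there are infinitely many kicks. Successes and misses have equal conditional probabilities, and a second use of Lévy's lemma gives infinitely many successes. The level tends to infinity, so $F(x_r)\to\infty$. The gradients immediately after the successes are unbounded. ∎

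### D.4 Proof of Theorem 3(2)

Since $\eta_r\to0$, the hypotheses imply that $h_r\to\infty$, that $h_r$ grows at most polynomially, and that $T_R\asymp Rh_R$. In particular, Theorem 2(2) applies.

Fix a large $R$. All rounds in $[R/2,R]$ are long, and they satisfy $h_R/C_0\le h_r\le C_0h_R$ and $q_r\ge ch_R$. A resting point has $|v_j|,|w_j|\le50$. After $N=\lceil2C_0^2/\delta\rceil$ of these rounds without a kick, both coordinates are at most $50e^{-2C_0h_R}$ in absolute value, so the next round starts in its box.

By (8), each block of $N+1$ rounds at level $j$ therefore contains a success or an accident with conditional probability at least $c\min\{\pi_j,4^{-j}h_R\}$. The expected number of rounds in $[R/2,R]$ spent at levels at most $J$, before any accident, is consequently at most

$$C(J+1)^3+C\,4^J/h_R .$$

Choose $J$ with $4^J\le c_1Rh_R<4^{J+1}$, where $c_1>0$ is a small constant. Then $J=O(\log R)$, and the expectation is at most $R/20$. By Markov's inequality and the accident bound, a success at level $J$ occurs by round $R-2$ with probability at least $1/2$.

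Let $r$ be the round after that success. For its first $\ell_r$ steps the workers coincide, lie outside all boxes, and have gradient norm at least $\delta s_J$. Hence

$$T_R\,\mathcal G_R\ge\tfrac12\delta^24^J\ge cRh_R\ge c'T_R. \qquad\blacksquare$$

## E Proof of Theorem 4: Divergence under Gaussian Noise

Use Version II with $\theta=1/4$ and $n=d-1$. Now the far end of each corridor is a thin spherical shell of growing radius. All workers will reach the shell, and their average will fall into the region it encloses. Define

$$\mathcal A_{j+1}=\{1/3\le v_j\le2,\ \rho_j\le D_j-3\}.$$

By (6), $F\ge\delta H_r$ and $\|\nabla F\|\ge\delta$ on $\mathcal A_r$.

Fix a large $r$ and a starting point $x_r\in\mathcal A_r$. Write $\eta=\eta_r$ and $M=D_{r-1}^2\asymp r^{2\varepsilon/3}$, so that $M=o(h_r)$. We claim that for every $k$ with $30M/\delta\le k\eta\le h_r$,

$$\mathbb P(\bar x_{r,k}\notin\mathcal A_{r+1})\le\omega_r:=C\big(\eta_r^2\tau_r+\eta_r^{-1}2^{-M}+D_r^{-(n-1)/2}\big), \tag{9}$$

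where $C$ does not depend on $r$, $k$ or $x_r$. The sequence $\omega_r$ is summable, because the schedule is admissible, $\eta_r\ge r^{-A}$ and $\varepsilon(n-1)>6$.

**Step 1: Treating the noise as an error.** Let $\iota=\delta/16$. Let $E$ be the event that, for every worker, all partial sums of $\eta\xi$ in this round have norm at most $\iota$. Kolmogorov's inequality gives $\mathbb P(E^c)\le m\sigma^2\eta^2\tau_r/\iota^2$.

For each worker, set $\tilde x_t=x_t+\eta\sum_{l<t}\xi_l$. On $E$, this path stays within $\iota$ of the true one and follows gradient descent with velocity errors at most $\iota$. In the coordinates of level $r$, these errors are at most $\delta\theta/(4D_r)$, as Lemma 2 requires.

**Step 2: Descending the slope.** On the slope (6), $\tilde u$ advances at a speed in $[\delta-\iota,\delta+\iota]$, and $\|\tilde y\|$ has velocity at most $-\delta\min\{\|\tilde y\|,1\}+\iota$. Initially $\|\tilde y\|\le M$, and strip $r$ is at distance at least $4.8M$.

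Put $K=\lceil2M/(\delta\eta)\rceil$. On $E$, from step $K$ until it reaches strip $r$, the path has $\|\tilde y\|\le1/2$. At step $2K$ it is still at distance more than $1$ from that strip. Between steps $K$ and $2K$, the true iterate therefore obeys

$$u\leftarrow u+\delta\eta-\eta\xi_u,\qquad y\leftarrow(1-\delta\eta)y-\eta\xi_y. \tag{10}$$

For $v_r\in[-\theta,-\theta/2]$, formula (7) applies, with $\alpha'\ge0$ and $\varphi_r\le0$. There $\tilde u$ advances at speed at least $\delta-\iota$, while $\|\tilde y\|$ grows at speed at most $\delta+\iota$. So the path enters $\Gamma_r$, with $\rho_r\le1$, by step $3K$. It stays in $\Gamma_r$ by Lemma 2.

**Step 3: Leaving the saddle.** Suppose $E$ holds and $\|y\|\le\delta$ throughout steps $3K$ to $4K$. Then $\alpha=1$ at the true iterate, so $y\leftarrow(1+\eta)y-\eta\xi_y$ at each of these steps. Given the state at step $3K$, this linear recursion produces a Gaussian vector whose first coordinate has standard deviation at least

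$$\eta\sigma d^{-1/2}(1+\eta)^{K-1}\ge c\,\eta\,2^M .$$

Hence this case has probability at most $C\eta^{-1}2^{-M}$.

Otherwise, on $E$, we have $\|\tilde y\|\ge\delta/2$ at some step in $[3K,4K]$. Since $D_r^2\le4M$, Lemma 2 places $\tilde x_k$ in $W_r$. Suppose this holds for all workers, and let $e_i=y_k^{(i)}/\|y_k^{(i)}\|$. Using $\|e_1+e_2\|\le2-\|e_1-e_2\|^2/4$, we find that the true average satisfies $v_r\in[1/3,2]$ and

$$\rho_r\le D_r\Big\|\frac1m\sum_ie_i\Big\|+2\le D_r\Big(1-\frac{\|e_1-e_2\|^2}{4m}\Big)+2 .$$

It therefore lies in $\mathcal A_{r+1}$ unless $\|e_1-e_2\|^2<20m/D_r$.

**Step 4: Two workers rarely choose the same direction.** Condition on the whole path of worker 2, and on the first $K$ steps of worker 1. We may assume $\|y_K^{(1)}\|\le1$, since otherwise $E$ fails. Consider an auxiliary path that uses the noise of worker 1, follows (10) from step $K$ to step $2K$, and follows SGD afterwards. On $E$, it coincides with worker 1.

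At step $2K$, its $y$-component is independent of its $u$-component and has law $\mathcal N(\mu,\varsigma^2I)$, where $\|\mu\|\le e^{-2M}$ and $\varsigma^2\ge\eta^2\sigma^2/d$. For large $r$, $\|\mu\|\le\varsigma$. Since $\|y\|^2\le2\|y-\mu\|^2+2\|\mu\|^2$, its density is at most $2^{n/2}e^{1/2}$ times that of $\mathcal N(0,2\varsigma^2I)$.

Under the latter law, the direction at step $k$ is uniform on the sphere, because $F$ and the noise are invariant under rotations of $y$. A spherical cap of radius $t$ has uniform measure $O(t^{n-1})$. Therefore

$$\mathbb P\big(E\text{ and }\|e_1-e_2\|^2<20m/D_r\big)\le CD_r^{-(n-1)/2}.$$

Together with Steps 1 and 3, this proves (9).

**Step 5: Conclusion.** Choose $r_0$ large, with $\sum_{r\ge r_0}\omega_r<0.01$. If $x_{r_0}\in\mathcal A_{r_0}$, then (9) with $k=\tau_r$ shows that $x_r\in\mathcal A_r$ for all $r\ge r_0$ with probability greater than $0.99$. On this event, $F(x_r)\to\infty$ and $\|\nabla F(x_r)\|\ge\delta$.

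From any initial point, $x_{r_0}$ has an everywhere positive density, so $p:=\mathbb P(x_{r_0}\in\mathcal A_{r_0})>0$. Finally, (9) applies to a fraction $1-o(1)$ of the steps of round $r$. Hence $\liminf_R\mathcal G_R\ge0.99\,p\,\delta^2>0$. ∎
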